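# The Resolution Limit for Localizing Violations of Qualitative Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on $[0,1]^d$ is observed in white noise of known level $n^{-1/2}$. We consider hypotheses $Df\le0$, where $D$ is a homogeneous differential operator of order $k$ with constant coefficients. Examples are monotonicity and concavity on an interval. We study randomized procedures that list cubes on which the hypothesis fails, with familywise error at most $\alpha$ for every square integrable $f$.

For smooth $f$, a prescribed cube cannot be tested once its side is much less than $n^{-1/(2k+d)}$. We show that the limit for localization is nevertheless $n^{-2/(4k+d)}$. For monotonicity on an interval this is $n^{-2/5}$ instead of $n^{-1/3}$. Every larger order is attainable at all violating $f$ with $Df\in L^2$, and no smaller order is attainable if $Df$ is bounded above. For $k\ge1$ and $1\le p<2$, the gain in the exponent is lost, along a subsequence, at generic functions with $k$ derivatives in $L^p$.

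For sufficiently smooth $f$ we also find the exact limit of the largest probability of listing $N$ well separated cubes of side $h$, provided that $N/\alpha\to\infty$ and $nh^{2k+d}\log n\to0$. It involves the $L^4$ norm of $(Df)_+$ and an extremal problem for autocorrelation functions, and it is attained without knowledge of $f$.

**Keywords and phrases.** concavity, familywise error, localization, monotonicity, multiple test, power envelope.

**AMS subject classification.** 62G10; Secondary: 62G20, 62J15.

## 1 Introduction

When data contradict an assumption such as monotonicity or concavity, the next question is where it fails. Dümbgen and Spokoiny (2001) gave an answer that needs no smoothness. Their multiscale test returns a family of intervals, and with confidence $1-\alpha$ the assumption fails on each of them. The method has been extended to densities (Dümbgen and Walther 2008), deconvolution (Schmidt-Hieber et al. 2013) and several dimensions (Eckle et al. 2018, Datta and Sen 2021). For related multiple tests see Baraud et al. (2005) and Zhao and Kaplan (2026).

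The sharp optimality results in this literature identify the weakest isolated violation that can be found at all. They leave open how small a region can be certified when the violation is stronger than that, and how many such regions can be certified together. These are the questions studied here.

We observe
$$dY(x)=n^{1/2}f(x)\,dx+dW(x),\qquad x\in I:=[0,1]^d,$$
where $f\in L^2(I)$ and $dW$ is standard white noise. Let $D\ne0$ be a real linear combination of partial derivatives of order exactly $k\ge0$. For $d=1$ and $Df=f^{(k)}$ with $k=0,1,2$, the inequality $Df\le0$ says that $f$ is non-positive, non-increasing or concave.

A cube $J=t+[0,h]^d\subset I$ is *null* for $f$ if $Df\le0$ on its interior in the sense of distributions. A *locator of level $\alpha$* is a finite list $\mathcal L$ of cubes, computed from $Y$ and possibly auxiliary randomness, such that
$$\mathbb P_f\{\mathcal L\text{ contains a null cube}\}\le\alpha\qquad\text{for all }f\in L^2(I).$$

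There is an obvious candidate for the smallest certifiable side. If $Df$ is bounded, a given cube of side $h$ can be made null by a perturbation with squared norm $O(h^{2k+d})$. So no test for that cube has nontrivial power when $nh^{2k+d}\to0$. The procedure of Dümbgen and Spokoiny reaches this scale up to a logarithmic factor and does not go below it.

We show that one can go below it by a power of $n$. The data say almost nothing about any single small cube, but a quadratic statistic still bounds the *proportion* of null cubes. When that bound is small, cubes drawn at random can be certified. Our lower bounds show that no locator does better.

The ingredients have predecessors. Quadratic tests and the exponent $2/(4k+d)$ are familiar from signal detection in $L^2$ (Ermakov 1990, Ingster 1993). Bounding the distance to a pilot estimator is the method behind honest confidence balls (Li 1989, Robins and van der Vaart 2006). Guarantees for most locations appear in Cai et al. (2014), and Armstrong et al. (2022) derive them from second moments. For bounds on the number of true hypotheses see Meinshausen and Rice (2006) and Goeman and Solari (2011). Rosset et al. (2018) observed that optimal multiple tests may reject hypotheses that are not individually significant. To our knowledge, the limits of localization have not been determined before.

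Section 2 gives the order of the smallest certifiable side. It also shows that square integrability of $Df$ is the natural condition, and it gives the minimax order for shrinking violations. Section 3 contains the main result, the exact asymptotic power envelope for certifying $N$ separated cubes when $N/\alpha\to\infty$ and $nh^{2k+d}\log n\to0$. Section 4 describes extensions. The proofs are in Section 5.

## 2 The smallest certifiable cube

Limits refer to $n\to\infty$. Let $E(h)$ be the event that $\mathcal L$ contains a cube of side at most $h$. *Bins of side $b$* are the cubes of the lattice $b\mathbf Z^d$ that lie in $I$.

We split the data by means of an independent white noise $dW'$. For $0<\eta<1$, the processes
$$Y':=\eta^{1/2}Y+(1-\eta)^{1/2}W',\qquad Y'':=(1-\eta)^{1/2}Y-\eta^{1/2}W'$$
are independent and follow our model with sample sizes $\eta n$ and $(1-\eta)n$. In this section $\eta=1/2$, and $\alpha\in(0,1)$ is fixed.

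### 2.1 A bound for the proportion of null cubes

Fix a probability density $\varphi\in C_c^\infty((0,1)^d)$ and the test signal $\psi:=(-1)^kD\varphi$. For $J=t+[0,h]^d$ put
$$s_J:=h^{-k-d}\int\psi\Big(\frac{x-t}h\Big)f(x)\,dx .$$
Then $s_J\le0$ if $J$ is null. If $Df$ is a function, then $s_J=\int\varphi(y)Df(t+hy)\,dy$. Each half of the data gives an unbiased linear estimator of $s_J$, with variance
$$v:=2\|\psi\|_2^2/(nh^{2k+d}).$$

Let $J_1,J_2,\dots$ be nonoverlapping cubes of side $h$. From $Y'$ choose probabilities $q_j$ and, for $q_j>0$, guesses $a_j>0$ of $s_j:=s_{J_j}$. Let $\hat s_j$ be the estimator from $Y''$. Summing over $q_j>0$, define
$$T:=\sum_jq_j\frac{(\hat s_j-a_j)^2-v}{a_j^2},\qquad \sigma:=v\Big(\sum_j\frac{q_j^2}{a_j^4}\Big)^{1/2},\qquad \hat\pi:=2T+\frac{8\sigma}\alpha .$$
The *basic locator* lists one cube, drawn according to $(q_j)$, if $\hat\pi\le\alpha$. Otherwise it lists nothing.

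**Lemma 2.1** *Let $\pi_o$ be the total $q$-probability of the null cubes, and $M:=\sum_jq_j(s_j/a_j-1)^2$. For every $f\in L^2(I)$,*
$$\mathbb P_f\{\pi_o>\hat\pi\mid Y'\}\le\alpha,$$
*and the basic locator has level $\alpha$. If $M$ and $\sigma$ tend to zero in probability, so does $\hat\pi$.*

As a default, take bins of side $b=h\lceil n^{-1/(2k+d+1)}/h\rceil$ and cut them into cubes $J_j$ of side $h$. Let $a_j$ be the estimator from $Y'$ for the bin containing $J_j$, and let $q_j$ be proportional to $(a_j)_+^2$. Nothing is listed if all $a_j\le0$.

### 2.2 Optimal rates

**Theorem 2.2** *Let $h=h_n\to0$.*

**(a)** *Suppose that $nh^{2k+d/2}\to0$ and that $Df$ is bounded above. Then any locators of level $\alpha$ satisfy $\limsup\mathbb P_f(E(h))\le\alpha$.*

**(b)** *Suppose that $nh^{2k+d/2}\to\infty$. Then the basic locator with the default choices satisfies $\mathbb P_f(E(h))\to1$ for every $f\in L^2(I)$ with $Df\in L^2(I)$ and $(Df)_+\neq0$.*

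Part (a) holds at each single $f$, so it also covers locators designed for that $f$.

**Comparison with the multiscale test.** Let $d=1$ and $\alpha<1/2$. The rule of Dümbgen and Spokoiny (2001) lists an interval of length $h$ if its standardized statistic exceeds $(2\log(1/h))^{1/2}$ by a fixed positive amount. By their Theorem 2.1, the noise exceeds $(2\log(1/h))^{1/2}$ by at most $o(1)$, uniformly as $h\to0$. Hence, for bounded $Df$, the probability that any interval of length $o(n^{-1/(2k+1)})$ is listed tends to zero.

The next result shows that the exponent 2 in part (b) cannot be lowered. Let $\mathcal W_p$ be the Banach space $W^{k,p}(I)\cap L^2(I)$.

**Theorem 2.3** *Let $k\ge1$ and $1\le p<2$, and fix a sequence of locators of level $\alpha$. For all $f$ in a dense $G_\delta$ subset of $\mathcal W_p$,*
$$\liminf\mathbb P_f(E(n^{-a}))\le\alpha\qquad\text{for every }a>1/(2k+d).$$

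The functions with $Df\le0$ form a nowhere dense subset of $\mathcal W_p$. Thus the theorem concerns functions that do violate the hypothesis.

**Shrinking violations.** For $\gamma\in(0,1]$ and $L>0$, let $\mathcal G(\delta)$ consist of all $f\in L^2(I)$ with
$$|Df(x)-Df(y)|\le L|x-y|^\gamma\quad\text{and}\quad\sup Df\ge\delta .$$
For $d=\gamma=1$ these are, apart from boundary restrictions, the alternatives in Theorem 3.3 of Dümbgen and Spokoiny (2001).

**Theorem 2.4** *Let $\delta_n\le1$ and $\delta_n(n/\log n)^{\gamma/(2k+2\gamma+d)}\to\infty$. Put*
$$h_n^*:=\big(n^2\delta_n^{4+d/\gamma}\big)^{-1/(4k+d)}.$$

**(a)** *If $h_n/h_n^*\to0$, any locators of level $\alpha$ satisfy*
$$\limsup\inf_{f\in\mathcal G(\delta_n)}\mathbb P_f(E(h_n))\le\alpha.$$

**(b)** *If $h_n/h_n^*\to\infty$, there are basic locators, not depending on $L$ or $\delta_n$, for which this infimum tends to one.*

## 3 The number of certifiable cubes

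Let $E(N,h)$ be the event that $\mathcal L$ contains $N$ cubes of side $h$ at mutual distances at least $h\log n$. We determine how large its probability can be.

**An extremal problem.** For $u\in L^2(\mathbf R^d)$ with compact support let
$$R_u(x):=\int u(y)u(x+y)\,dy,\qquad \Lambda(u):=\mathrm{Leb}\{t:Du\le-1\text{ on }t+(0,1)^d\}.$$
If $u$ is added to a function with $Df=1$, then $\Lambda(u)$ measures how many unit cubes become null. When weak copies of $u$ are scattered at random, the data reveal them only through the autocorrelation $R_u$. This leads to the following problem:

(3.1) Minimize $\|R\|_2$ over the closed convex hull in $L^2(\mathbf R^d)$ of $\{R_u/\Lambda(u):\Lambda(u)>0\}$.

Let $K$ be its unique solution and $\kappa=\kappa(D):=\|K\|_2$.

**Lemma 3.1** **(a)** *We have $1/\|R_\psi\|_2\le\kappa<\infty$.*

**(b)** *Every compactly supported $u\in L^2(\mathbf R^d)$ satisfies*
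$$\iint K(x-y)u(x)u(y)\,dx\,dy\ge\kappa^2\Lambda(u).$$

**(c)** *For each $\epsilon>0$ there are finitely many $u_l\in C_c^\infty(\mathbf R^d)$ and weights $w_l>0$ with $\sum_lw_l\Lambda(u_l)\ge1$ and $\|\sum_lw_lR_{u_l}\|_2\le(1+\epsilon)\kappa$.*

**The optimal locator.** Let $N$, $h$ and $\alpha$ be given. Let $\beta$ be the smallest integer greater than $2k+d/2$. Put $\ell:=\lfloor\log n\rfloor$, split the data with $\eta=1/\ell$, and write $n'':=(1-1/\ell)n$. Nothing is listed if one of the steps below is undefined.

*Step 1.* Take bins of side $b=\ell h\lceil n^{-1/(2\beta+d)}/(\ell h)\rceil$. On each bin let $\tilde f$ be the least squares polynomial of degree less than $\beta$, computed from $Y'$. Cut the bins into cells $C_i=c_i+[0,\ell h]^d$, and put
$$a_i:=\min_{C_i}(D\tilde f)_+,\qquad A:=\sum_ia_i^4 .$$

*Step 2.* The kernel $K(x-y)$ defines a positive semidefinite Hilbert–Schmidt operator on $L^2([0,\ell]^d)$. Let $\omega_j$ be its eigenvalues and $g_j$ its orthonormal eigenfunctions. Then $\omega:=(\sum_j\omega_j^2)^{1/2}\le\kappa\ell^{d/2}$. Define
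$$X_{ij}:=h^{-d/2}\int_{C_i}g_j\Big(\frac{x-c_i}h\Big)\big(dY''-\sqrt{n''}\,\tilde f\,dx\big),\qquad \lambda_{ij}:=\frac{a_i^2\omega_j}{\omega\sqrt{2A}},$$
$$T^*:=\sum_{i,j}\lambda_{ij}(X_{ij}^2-1),\qquad \hat r:=\kappa\,n''h^{2k+d}(\ell-1)^d\ell^{-d/2}\sqrt{A/2}.$$
Given $Y'$, the $X_{ij}$ are independent normal variables with variance one and a square summable array of means $\theta$. Write $M(\theta):=\sum\lambda_{ij}\theta_{ij}^2$.

*Step 3.* Put $N':=N+\lfloor N/\ell\rfloor$. Let $\hat x$ be the supremum of all $x$ such that
$$\mathbb P_\theta\{T^*<x\}\,\Big(1-\big(1-M(\theta)/\hat r\big)_+^{N'}\Big)\le\alpha\quad\text{for all square summable }\theta.\tag{3.2}$$
It depends on the data only through $Y'$. If $T^*<\hat x$, list $N'$ independent random cubes. Each is obtained by choosing cell $i$ with probability $a_i^4/A$ and placing a cube of side $h$ uniformly inside it.

**The power envelope.** For $y>0$ let $e_\alpha(y):=\alpha/(1-e^{-\alpha y})$ if $0<\alpha<1$, and $e_0(y):=1/y$. With the standard normal distribution function $\Phi$, define
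$$G_\alpha(\rho):=\inf_{y:\,e_\alpha(y)<1}\Phi\big(\Phi^{-1}(e_\alpha(y))+\rho y\big).$$
This function increases from $\alpha$ to $1$ as $\rho$ runs through $(0,\infty)$.

**Theorem 3.2** *Let $f\in C^k(I)$. Let $N=N_n\ge1$, $h=h_n$ and $\alpha_n\to\alpha\in[0,1)$ satisfy*
$$N/\alpha_n\to\infty,\qquad nh^{2k+d}\log n\to0,$$
*and*
$$\frac{\kappa}{\sqrt2}\,\|(Df)_+\|_4^2\ \frac{\alpha_n\,nh^{2k+d/2}}{N}\ \to\ \rho\in(0,\infty).\tag{3.3}$$

**(a)** *Any locators of levels $\alpha_n$ satisfy $\limsup\mathbb P_f(E(N,h))\le G_\alpha(\rho)$.*

**(b)** *The locator of Steps 1–3 has level $\alpha_n$ for every $n$. If $f\in C^\beta(I)$, it satisfies $\mathbb P_f(E(N,h))\to G_\alpha(\rho)$.*

**Remarks.** The locator does not depend on $f$. It is therefore asymptotically most powerful at all violating $f\in C^\beta(I)$ simultaneously.

For fixed $\alpha$ the theorem gives the largest certifiable number of separated cubes. For monotonicity on an interval and $h=n^{-a}$ with $1/3<a<2/5$, this number has exact order $nh^{5/2}$. For $N=1$ and $\alpha_n\to0$, the theorem gives the sharp constant for the smallest certifiable side at any prescribed power. Under (3.3), the condition $nh^{2k+d}\log n\to0$ holds whenever $N/\alpha_n\le n^c$ with $c<d/(4k+2d)$.

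## 4 Modifications and further developments

**False discovery control.** The final random draw can be dropped if a small proportion of errors is acceptable. Fix $c>0$, use the default guesses of Section 2, and let $q$ be uniform on the cubes with $a_j\ge c$. List *all* these cubes if $\hat\pi\le\alpha$. By Lemma 2.1, the false discovery rate is at most $\alpha$ for every $f$.

Suppose that $Df\in L^2$, that $\{Df>c\}$ has positive measure, and that $h\to0$ with $nh^{2k+d/2}\to\infty$. Then $M,\sigma\to0$ as in the proof of Theorem 2.2(b), and the list covers $\{Df>c\}$ up to a set of vanishing measure. Conversely, drawing one discovery from any procedure with false discovery rate $\alpha$ gives a locator of level $\alpha$. So the resolution limit is the same for both error criteria.

**Several inequalities.** Coordinatewise monotonicity and concavity on $[0,1]^d$ are families of inequalities $D_\lambda f\le0$, with $k=1$ and $k=2$ respectively. Theorem 2.2(a) extends to them if the $D_\lambda f$ are uniformly bounded above. In its proof, take $\chi$ equal to $\sum_ix_i$ or $|x|^2/2$ on the core. Part (b) extends to violating $f\in W^{k,2}(I)$, by dividing $\alpha$ among a countable dense set of the $D_\lambda$.

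**Limitations.** For fixed $N$ and fixed $\alpha$ we obtain the order of the smallest side but not the exact power. We have no closed form for $\kappa$. The constructions use the known noise level, and we have not studied their power at moderate $n$.

## 5 Proofs

### 5.1 Basic properties

**Proof of Lemma 2.1.** Condition on $Y'$. A null cube has $(s_j/a_j-1)^2\ge1$, so $\pi_o\le M=\mathbb E\,T$. Since $vq_j/a_j^2\le\sigma$ for all $j$,
$$\mathrm{Var}(T)=\sum_j\frac{q_j^2}{a_j^4}\big(2v^2+4v(s_j-a_j)^2\big)\le2\sigma^2+4\sigma M .$$
This gives the last assertion. By Chebyshev's inequality, with probability at least $1-\alpha$,
$$M-T\le\big((2\sigma^2+4\sigma M)/\alpha\big)^{1/2}\le M/2+4\sigma/\alpha ,$$
which means $M\le\hat\pi$.

If $\pi_o\le\alpha$, the drawn cube is null with probability at most $\alpha$. If $\pi_o>\alpha$, a cube is listed with probability at most $\alpha$. In both cases the level is kept. □

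**Proof of Lemma 3.1.** For compactly supported $u,w\in L^2$,
$$\langle R_w,R_u\rangle=\int\langle u,w(\cdot-t)\rangle^2\,dt\ge0.\tag{5.1}$$
If $Du\le-1$ on $t+(0,1)^d$, then $\langle u,\psi(\cdot-t)\rangle\le-1$. Hence $\langle R_\psi,R_u\rangle\ge\Lambda(u)$, and so $\langle R_\psi,K\rangle\ge1$. The set in (3.1) is nonempty, because $D$ maps a multiple of some monomial to $-1$. This proves (a).

The double integral in (b) equals $\langle K,R_u\rangle$, which is nonnegative by (5.1). Moreover, the element of minimal norm in a closed convex set satisfies $\langle K,R\rangle\ge\|K\|_2^2$ for every $R$ in that set. This proves (b).

For (c), approximate $K$ by a finite convex combination of functions $R_u/\Lambda(u)$. Replace each $u$ by $(1+2z)^ku(\cdot/(1+2z))$, convolved with a smooth probability density supported in $(-z,z)^d$. This does not decrease $\Lambda$, and the new autocorrelation converges to $R_u$ in $L^2$ as $z\downarrow0$. □

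### 5.2 Attainability

**Proof of Theorem 2.2(b).** Let $s(\cdot)$ and $a(\cdot)$ be the step functions with values $s_j$ and $a_j$ on $J_j$, and zero elsewhere. The averaging map $Df\mapsto s$ has norm at most $\|\varphi\|_2$ on $L^2(I)$, and it tends to the identity on continuous functions. Hence $s\to Df$ in $L^2$.

The same argument gives $\mathbb E\,a\to Df$. Also $\mathbb E\|a-\mathbb E\,a\|_2^2=O(1/(nb^{2k+d}))\to0$. Therefore, in probability,
$$M\le\frac{\|s-a\|_2^2}{\|a_+\|_2^2}\to0,\qquad \sigma\le\frac{vh^{d/2}}{\|a_+\|_2^2}=O_p\Big(\frac1{nh^{2k+d/2}}\Big)\to0 .$$
Now apply Lemma 2.1. □

**Proof of Theorem 2.4(b).** Put $b_o:=(\log n/n)^{1/(2k+2\gamma+d)}$ and $H:=\delta_n^{1/\gamma}$. Then $b_o=o(H)$, and eventually $h_n^*\le b_o(\log n)^{-2/(4k+d)}$. Thus $h:=\min(h_n,b_o)$ still satisfies $h/h_n^*\to\infty$.

Obtain the guesses $a_j$ from bins of side $h\lceil b_o/h\rceil$. Let $q$ be uniform on the cubes with $a_j\ge\max_ia_i/2$. The following statements hold with probability tending to one, uniformly over $\mathcal G(\delta_n)$.

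By the Gaussian tail bound and the Hölder condition, $a_j$ and $s_j$ differ from $Df$ on $J_j$ by $O(b_o^\gamma)=o(\delta_n)$, uniformly in $j$. So the selected cubes have $a_j\ge\delta_n/4$, and $M=o(1)$. By the Hölder condition they cover a volume of order at least $H^d$. Consequently
$$\sigma=O\big(v\,\delta_n^{-2}(h/H)^{d/2}\big)=O\big((h_n^*/h)^{2k+d/2}\big)\to0 .$$
Lemma 2.1 completes the proof. □

**Proof of Theorem 3.2(b).** *Level.* Let $f\in L^2(I)$ be arbitrary, and condition on $Y'$. Let $\pi_i$ be the probability that a uniformly placed cube in $C_i$ is null. For $a_i>0$ put
$$u(x):=\frac{(f-\tilde f)(c_i+hx)}{a_ih^k}\,1\{x\in[0,\ell]^d\}.$$
Then $Du\le-1$ on every rescaled null cube, so $\Lambda(u)\ge(\ell-1)^d\pi_i$. By Lemma 3.1(b),
$$\sum_j\omega_j\theta_{ij}^2\ge n''h^{2k+d}a_i^2\,\kappa^2(\ell-1)^d\pi_i .$$
Multiply by $a_i^2/(\omega\sqrt{2A})$, sum over $i$, and use $\omega\le\kappa\ell^{d/2}$. This gives $M(\theta)\ge\hat r\sum_ia_i^4\pi_i/A$. Thus each draw is null with probability at most $M(\theta)/\hat r$. By left continuity, (3.2) holds at $\hat x$, and the level follows.

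*The pilot.* Now let $f\in C^\beta(I)$. Since $h\le n^{-1/(2k+d)}$ eventually, we have $b\sim n^{-1/(2\beta+d)}$. Taylor's formula and the Gaussian tail bound give, on the union of the bins,
$$n\|\tilde f-f\|_2^2=O_p(nb^{2\beta}+\ell b^{-d})=O_p(\ell n^{d/(2\beta+d)}),\qquad \sup|D\tilde f-Df|=O_p(\ell b^{\beta-k}).$$
Hence $A(\ell h)^d\to\|(Df)_+\|_4^4$ and $\alpha_n\hat r/N\to\rho$ in probability. Also
$$\lambda:=\max\lambda_{ij}=O_p((\ell h)^{d/2}).$$
The true means satisfy $M(\theta)\le\lambda n\|\tilde f-f\|_2^2$. This tends to zero in probability, because $2\beta+d>4k+2d$. Passing to subsequences, we may treat $Y'$ as fixed with these properties.

*The critical value.* For arbitrary $\theta$, with independent standard normal $Z_{ij}$,
$$T^*=M(\theta)+\sum\lambda_{ij}(Z_{ij}^2-1)+2\sum\lambda_{ij}\theta_{ij}Z_{ij}.$$
The first sum has variance one and is asymptotically normal, because $\lambda\to0$. The second is uncorrelated with it and has variance at most $4\lambda M(\theta)$.

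Fix $x<\Phi^{-1}(G_\alpha(\rho))$, and suppose that (3.2) fails along a subsequence at arrays $\theta_n$. Write $M(\theta_n)=y_n\alpha_n\hat r/N$. We may assume that $y_n\to y\in[0,\infty]$. The second factor in (3.2) is at most $2\alpha_ny_n$, so $y>0$.

If $y=\infty$, Chebyshev's inequality bounds the first factor by
$$\frac{1+4\lambda M(\theta_n)}{(M(\theta_n)-x)^2}=o(1/y_n),$$
which is a contradiction. If $y<\infty$, the first factor tends to $\Phi(x-\rho y)$. Since $\alpha_n/N\to0$, the second factor divided by $\alpha_n$ tends to $1/e_\alpha(y)$. Thus $\Phi(x-\rho y)\ge e_\alpha(y)$, which contradicts the choice of $x$.

So $\hat x\ge x$ eventually. Under $f$, the statistic $T^*$ is asymptotically standard normal. Hence $\liminf\mathbb P_f\{T^*<\hat x\}\ge G_\alpha(\rho)$.

*Separation.* The position of each draw has a bounded density. The expected number of draws within distance $h\log n$ of another one is therefore $O(N^2(\ell h)^d)$. By (3.3), $N=O(nh^{2k+d/2})=O(h^{-d/2})$, so this expectation is $o(N/\ell)$. With probability tending to one, at least $N$ separated cubes remain. Together with part (a), this proves (b). □

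### 5.3 Lower bounds

Put $\mu^2:=nh^{2k+d}$. Extend $f$ by zero and $Y$ by independent noise outside $I$. The locators ignore this extension.

For an integer $m$ and $\tau\in\{0,\dots,m-1\}$, *grid $\tau$* consists of the cells $C_i=c_i+[0,mh]^d$ with $c_i\in h((\tau,\dots,\tau)+m\mathbf Z^d)$ that meet the interior of $I$. For an integer $B$, the *$B$-core* of $C_i$ is $c_i+h[B,m-B]^d$. Looking at one coordinate at a time, we see:

(5.2) A cube of side at most $h$ lies in a $B$-core of grid $\tau$ for all but at most $(2B+1)d$ values of $\tau$.

For $u$ supported in $[0,m]^d$, write $u^{[i]}(x):=h^ku((x-c_i)/h)$. Then $Du^{[i]}(x)=(Du)((x-c_i)/h)$. The log-likelihood ratio of $f+u^{[i]}$ to $f$ is
$$\mu W_i(u)-\mu^2\|u\|_2^2/2,$$
where $W_i$ is the rescaled restriction of $dY-n^{1/2}f\,dx$ to $C_i$. Under $\mathbb P_f$, the $W_i$ of one grid are independent standard white noises.

We also fix $\chi\in C_c^\infty((0,m)^d)$ with $D\chi=1$ on $[1,m-1]^d$, and put $X_i:=W_i(\chi)/\|\chi\|_2$. Let $E_\tau$ be the event that $\mathcal L$ contains a cube of side at most $h$ lying in a $1$-core of grid $\tau$. By (5.2), under any probability measure $\mathbb P$,
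$$(m-3d)\,\mathbb P(E(h))\le\sum_\tau\mathbb P(E_\tau).\tag{5.3}$$

**Lemma 5.1** *Let $f=f_n\in L^2(I)$. Suppose that for each fixed $m$ and $\tau$ there are numbers $S_i\ge0$ such that $Df\le S_i$ on the interior of $C_i\cap I$ and $\mu^4\sum_iS_i^4\to0$. Then $\limsup\mathbb P_f(E(h))\le\alpha$ for any locators of level $\alpha$.*

**Proof.** Fix $m$, $\tau$ and $\epsilon\in(0,1)$. Let the $\xi_i$ be independent, equal to $-S_i$ with probability $1-\epsilon$ and to $S_i(1-\epsilon)/\epsilon$ otherwise. Let $\mathbb Q$ be the law of the data when the signal is $f+\sum_i\xi_i\chi^{[i]}$. Put $\vartheta_i:=\mu\|\chi\|_2S_i/\epsilon$.

The $\xi_i$ have mean zero. With an independent copy $\xi'$, Hoeffding's lemma gives
$$\mathbb E_f\Big(\frac{d\mathbb Q}{d\mathbb P_f}\Big)^2=\prod_i\mathbb E\exp(\mu^2\|\chi\|_2^2\xi_i\xi_i')\le\exp\Big(\sum_i\vartheta_i^4/2\Big)\to1 .$$
So the total variation distance between $\mathbb Q$ and $\mathbb P_f$ tends to zero.

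Let $F$ be the event that $\vartheta_i|X_i|+\vartheta_i^2\le\epsilon$ for all $i$. Markov's inequality for fourth moments gives $\mathbb P_f(F)\to1$. On $F$, the posterior probability of $\xi_i=-S_i$ is at least $(1-\epsilon)e^{-2\epsilon}$ for every $i$. If $\xi_i=-S_i$, all cubes in the $1$-core of $C_i$ are null. Therefore
$$\alpha\ge(1-\epsilon)e^{-2\epsilon}\,\mathbb Q(E_\tau\cap F)=(1-\epsilon)e^{-2\epsilon}\,\mathbb P_f(E_\tau)+o(1).$$
Apply (5.3), then let $\epsilon\to0$ and $m\to\infty$. □

**Proof of Theorems 2.2(a) and 2.4(a).** If $Df$ is bounded above, then $\mu^4\sum_iS_i^4=O(n^2h^{4k+d})\to0$, and Lemma 5.1 applies.

For Theorem 2.4, let $x_o$ be the centre of $I$ and choose $f_n\in L^2(I)$ with
$$Df_n=(\delta_n-L|x-x_o|^\gamma)_+ .$$
Such a function exists because, on a bounded open set, $Df=g$ has a solution in $L^2$ for every $g\in L^2$ (Hörmander 1955). Then $f_n\in\mathcal G(\delta_n)$. Since $h_n=o(H)$ with $H=\delta_n^{1/\gamma}$, we may take $S_i=\delta_n$ for $O((H/h_n)^d)$ cells and $S_i=0$ for the rest. Hence $\mu^4\sum_iS_i^4=O((h_n/h_n^*)^{4k+d})\to0$. □

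**Proof of Theorem 2.3.** Fix $a>1/(2k+d)$, $\alpha'>\alpha$ and an integer $n_o$, and put $h=n^{-a}$. The set
$$\{f\in\mathcal W_p:\mathbb P_f(E(n^{-a}))<\alpha'\text{ for some }n\ge n_o\}$$
is open, because $f\mapsto\mathbb P_f$ is continuous from $L^2$ to total variation. By Baire's theorem, applied to countably many triples $(a,\alpha',n_o)$, it suffices to show that this set meets every neighbourhood $\mathcal U$ of every $f\in C^\infty(I)$.

*Two laws with equal moments.* We use moment matching, as in Lepski et al. (1999). Fix a small $\epsilon>0$ and a large $m$. Since $\mu$ is a negative power of $n$, we can fix $\nu\ge2$ with $h^{-d}\mu^{\nu+1}\to0$. Let $S:=\max(Df)_+$. Let $\Gamma$ be the law with mass $1-\epsilon$ at $-S$ and mass $\epsilon$ at $S(1-\epsilon)/\epsilon$, and let $\Delta$ be the point mass at zero.

For $z>1$, let $\zeta$ be the signed measure on $\{0,z,\dots,\nu z\}$ whose moments of orders $0,\dots,\nu$ equal those of $\Gamma-\Delta$. The moments of orders 0 and 1 vanish. Inverting a Vandermonde matrix therefore shows that $\zeta^+$ and $\zeta^-$ have a common mass $w=O(z^{-2})$. The laws
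$$\Gamma_0:=\frac{\Gamma+\zeta^-}{1+w},\qquad \Gamma_1:=\frac{\Delta+\zeta^+}{1+w}$$
have equal moments up to order $\nu$. Moreover $\int|\xi|^p\,d\Gamma_1=O(z^{p-2})$, which is small for large $z$.

*The priors.* Let $f_\xi:=f+\sum_i\xi_i\chi^{[i]}$, where now $i$ runs over the cells of *all* $m$ grids and the $\xi_i$ are independent. Under $\mathbb Q$, all $\xi_i$ have law $\Gamma_1$. Under $\mathbb Q_\tau$, those of grid $\tau$ have law $\Gamma_0$ instead.

Under $\mathbb Q$, the expected $p$-th power of $\|f_\xi-f\|_{W^{k,p}}$ is $O(z^{p-2})$, uniformly in $n$. For fixed $z$ we also have $\|f_\xi-f\|_2=O(h^k)\to0$. Fix $z$ so large that $f_\xi\in\mathcal U$ with probability at least $1-\epsilon$ for all large $n$, and that $(1+w)^{-2^dm}\ge1-\epsilon$.

Condition on the coefficients outside grid $\tau$. By Taylor's formula for the normal density in $L^1$, the two mixtures on each cell of grid $\tau$ differ by $O(\mu^{\nu+1})$ in total variation. So the distance between $\mathbb Q_\tau$ and $\mathbb Q$ is $O(h^{-d}\mu^{\nu+1})\to0$.

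*The posterior.* Consider a cube of side at most $h$ in a $1$-core of grid $\tau$. It is null if the coefficient of that cell is $-S$ and the coefficients of all other cells meeting the cube vanish. This event involves at most $2^dm$ coefficients, and under $\mathbb Q_\tau$ it has prior probability at least $(1-\epsilon)^2$.

With probability tending to one, $\max_i|X_i|\le\log n$. In that case, changing one coefficient changes the log-likelihood by $O(\mu\log n)=o(1)$, whatever the other coefficients are. So the posterior probability that the cube is null is at least $(1-\epsilon)^2-o(1)$, uniformly over such cubes. It follows that $\mathbb Q_\tau(E_\tau)\le\alpha(1-\epsilon)^{-2}+o(1)$.

The same bound holds for $\mathbb Q(E_\tau)$. By (5.3), some $f_\xi\in\mathcal U$ satisfies
$$\mathbb P_{f_\xi}(E(h))\le\frac{\alpha}{(1-\epsilon)^3(1-3d/m)}+o(1).$$
This is less than $\alpha'$ for small $\epsilon$, large $m$ and large $n$. □

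**Proof of Theorem 3.2(a).** Fix $y$ with $e_\alpha(y)<1$, and $\epsilon>0$ so small that $e_\alpha((1-\epsilon)y)<1$. Put $p:=\alpha_ny/N$. Then $p\to0$ and, by (3.3), $p\mu^2=O(h^{d/2})$.

Take $u_l$ and $w_l$ from Lemma 3.1(c), translated so that all $u_l$ are supported in $[0,B]^d$. Put $R:=\sum_lw_lR_{u_l}$. Fix an integer $m\ge(2B+1)d/\epsilon^2$ and a grid $\tau$.

*The prior.* Let $U=u_l(\cdot-t)$ with probability $pw_l\,dt$ for $t\in[0,m-B]^d$, and let $U=0$ with the remaining probability. For each unit cube in $[B,m-B]^d$, the probability that $DU\le-1$ on it equals $p\sum_lw_l\Lambda(u_l)\ge p$. The mean $\bar U$ is constant on $[B,m-B]^d$, with value $O(p)$.

Take independent copies $U_i$, put $S_i:=(1+\epsilon)\max_{C_i\cap I}(Df)_+$, and let $\mathbb Q$ be the law of the data when the signal is
$$f+\sum_iS_i(U_i-\bar U)^{[i]} .$$
For large $n$, each cube of side $h$ in the $B$-core of $C_i$ is null with prior probability at least $p$. This event depends on $U_i$ only.

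*The likelihood ratio.* Put $V_i:=\mu S_i(U_i-\bar U)$. Then $d\mathbb Q/d\mathbb P_f=\prod_iL_i$, where $L_i$ is the prior mean of $\exp(W_i(V_i)-\|V_i\|_2^2/2)$. We have
$$\mathbb E\,V_i=0,\qquad\|V_i\|_2=O(\mu),\qquad\mathbb E\|V_i\|_2^j=O(p\mu^j)\quad(j=2,3).$$
With an independent copy $V_i'$,
$$\mathbb E_f(L_i-1)^2=\mathbb E\exp\langle V_i,V_i'\rangle-1=\tfrac12\|\mathrm{Cov}(V_i)\|_{HS}^2+O(p^2\mu^6).$$
By (5.1), $\mathrm{Cov}(U)$ is dominated, in the order of positive operators, by the operator with kernel $pR(x-x')$ on $[0,m]^d$. Hence $\|\mathrm{Cov}(U)\|_{HS}^2\le p^2m^d\|R\|_2^2$. The remainder terms add up to $O(\mu^2)\to0$, and $(mh)^d\sum_iS_i^4\to(1+\epsilon)^4\|(Df)_+\|_4^4$. Using (3.3), we obtain
$$\limsup\sum_i\mathbb E_f(L_i-1)^2\le\big((1+\epsilon)^3\rho y\big)^2 .$$

Next, $L_i-1$ is the prior mean of
$$\exp\big(W_i(V_i)-\|V_i\|_2^2/2\big)-1-W_i(V_i).$$
For fixed $V_i$, this variable has norm $O(\|V_i\|_2^2)$ in $L^4(\mathbb P_f)$. By Minkowski's inequality, $L_i-1$ has $L^4$ norm $O(p\mu^2)=O(h^{d/2})$. Thus $\sum_i\mathbb E_f(L_i-1)^4\to0$.

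Apply Lyapunov's theorem and expand the logarithm to second order. Every subsequence then has a further subsequence along which $\log(d\mathbb Q/d\mathbb P_f)$ converges under $\mathbb P_f$ to $\mathcal N(-s^2/2,s^2)$, with $0\le s\le(1+\epsilon)^3\rho y$. By the Neyman–Pearson lemma, for any events $A_n$ and any $c\in(0,1)$,
$$\limsup\mathbb Q(A_n)\le c\quad\Longrightarrow\quad\limsup\mathbb P_f(A_n)\le\Phi\big(\Phi^{-1}(c)+(1+\epsilon)^3\rho y\big).\tag{5.4}$$

*The posterior.* The variable $\sup_{l,t}|W_i(u_l(\cdot-t))|$ is the supremum of a fixed continuous Gaussian process on a compact set, so it has Gaussian tails. The number of cells is polynomial in $n$, and $\mu^2\log n\to0$. Hence there are $\epsilon_n\to0$ and events $F$ with $\mathbb P_f(F)\to1$ on which
$$\big|W_i(V_i)-\|V_i\|_2^2/2\big|\le\epsilon_n$$
for all $i$ and all possible values of $V_i$. The $U_i$ remain independent given the data. On $F$, each cube of side $h$ in a $B$-core is null with posterior probability at least $pe^{-2\epsilon_n}$.

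Let $A_\tau$ be the event that at least $(1-\epsilon)N$ different $B$-cores of grid $\tau$ contain a listed cube of side $h$. The level constraint gives
$$\alpha_n\ge\mathbb Q(A_\tau\cap F)\,\Big(1-\exp\big(-(1-\epsilon)\alpha_ny\,e^{-2\epsilon_n}\big)\Big).$$
Thus $\limsup\mathbb Q(A_\tau\cap F)\le e_\alpha((1-\epsilon)y)$, and (5.4) bounds $\limsup\mathbb P_f(A_\tau)$.

*Averaging over the grids.* For large $n$, cubes at distance at least $h\log n$ lie in different cells. On $E(N,h)$, by (5.2), the proportion of the $N$ cubes not lying in a $B$-core is at most $\epsilon^2$ on average over $\tau$. So $A_\tau$ occurs for at least $(1-\epsilon)m$ values of $\tau$. Consequently
$$(1-\epsilon)\limsup\mathbb P_f(E(N,h))\le\Phi\Big(\Phi^{-1}\big(e_\alpha((1-\epsilon)y)\big)+(1+\epsilon)^3\rho y\Big).$$
Let $\epsilon\to0$ and take the infimum over $y$. □
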